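# Optimal Data Placement in Erasure Coded Storage with Renewal Failures: Steiner Systems in the Fast Repair Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spreading the stripes of an erasure code over many different sets of disks speeds up repair, but it also increases the number of sets whose failure is fatal. We optimize the layout and the repair procedure jointly, for $(n,k)$ stripes on $N\ge 2n$ disks of limited bandwidth. We assume that failures form a renewal process and strike uniformly chosen disks, that data is finely divisible, that different stripes are never coded together, and that the system settles into a balanced layout between bursts of failures.

Suppose the distribution of the time between failures is regularly varying at zero with index $\kappa$, as for a Weibull law of shape $\kappa$. We prove an explicit lower bound on the leading term of the data loss probability in the fast repair limit. For $\kappa\ge1$, declustered placement attains it. For $\kappa<1$, a Steiner system of strength $\max\{1,\,n-k+1-\lfloor 1/\kappa\rfloor\}$ attains it whenever one exists, and no other fixed layout does unless $1/\kappa$ is an integer. The proof rests on a sharp inequality for weighted volumes of error regions. Without taking a limit, we also find the best mean time to data loss up to a constant factor, for every doubling failure distribution under which a gap between failures exceeds the settling time with probability at least one half.

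## I. Introduction

A large storage system cuts its data into stripes, encodes each stripe with an $(n,k)$ erasure code, and writes the $n$ symbols to $n$ of its $N$ disks. In the *clustered* layout, the disks are split into disjoint groups of size $n$. Few combinations of failures are then fatal, but only $n-1$ disks can help with a repair. In the *declustered* layout, all $n$-sets of disks are used equally. Every disk helps with every repair, but any $n-k+1$ sufficiently close failures destroy data. A designer needs to know which layout, with which repair procedure, is the most reliable.

Declustering goes back to Muntz and Lui [2], and block designs have been used to balance its repair load [3], [4]. Lian, Chen and Zhang [5] identified the tension just described and proposed an intermediate layout. Venkatesan et al. [6] showed that all layouts are within a factor of two of each other for two-way replication, and noted that general layouts become intractable at higher redundancy. Later work [7], [8] gave approximations for clustered and declustered layouts under independent failures, and these favor declustering. Cidon et al. [9] studied simultaneous failures and argued for using few sets of disks, with block designs as a model. Luby [12] bounds the repair traffic of arbitrary codes, which is a different question. For $n-k\ge2$, we know of no earlier result that determines the best reliability over all layouts and repair procedures.

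Our starting point is the failure model of Vaishampayan and Campello [1], in which the failures of the whole system form a renewal process. For a single group of disks, they found that the data loss probability is governed by $G^{n-k}$, where $G$ is the probability that a failure arrives before a repair ends. They observed that $G$ is very sensitive to the Weibull shape $\kappa$, and they proposed it as a figure of merit for system design. They also expressed loss probabilities as volumes of error regions. We turn this volume calculation into a minimization problem, and find that $\kappa$ determines the combinatorial structure of the best layout.

Let $r=n-k+1$. Let $F$ be the distribution function of the time $Y$ between failures, $\tau$ the time needed to read one disk, and $G=F(\tau)$. Write $\mathcal D_t$ for the event of data loss in $[0,t)$, and $H(t)$ for the expected number of failures in that window. Under the assumptions of Sec. II, our contributions are the following.

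1. If $F$ is regularly varying at zero with index $\kappa$, then all layouts, codes and adaptive repair procedures satisfy
$$\liminf_{\tau\to0}\frac{P(\mathcal D_t)}{H(t)\,G^{n-k}}\ \ge\ C_1\prod_{h=1}^{n-k}\Big(\frac{n-h}{N-h}\Big)^{((r-h)\kappa-1)_+},$$
where $C_1$ is the explicit constant (4).

2. For $\kappa\ge1$, which includes Poisson failures, the declustered layout attains this bound. For $\kappa<1$, any Steiner system of strength $\max\{1,r-\lfloor1/\kappa\rfloor\}$ attains it. If also $1/\kappa$ is not an integer, no other fixed layout does. For example, take three-way replication and $\kappa$ between $0.7$ and $0.8$, the range fitted to field data in [10]. The optimal layouts are then exactly the Steiner triple systems, when these exist.

3. If $F$ is doubling and $Y$ exceeds the settling time with probability at least $1/2$, the largest mean time to data loss (MTTDL) is within a constant factor of $E(Y)/\inf_{D\ge1}\Phi(D)$, where
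$$\Phi(D)=\frac{D}{N^{r-1}}\prod_{h=1}^{r-1}F\Big(\frac{\tau}{\min(D,N^h)}\Big).\tag{1}$$
The factor depends only on $n$ and the doubling constant. For Weibull laws with $1/(n-k)<\kappa<1$, both classical layouts miss this optimum by a power of $N$, however they are repaired.

Sec. II sets up the model, and Sec. III treats general failure distributions. Sec. IV derives the exact optimum from the volume calculations of Sec. V. Numerical values are given in Sec. VI and conclusions in Sec. VII. One combinatorial construction is left to the appendix.

## II. Assumptions, Problem Statement and an Example

Throughout, $1\le k<n$ and $N\ge2n$. As in [1], failures occur at the instants $X_a=Y_1+\dots+Y_a$, where the $Y_a$ are i.i.d. with distribution function $F$. Each failure carries an independent disk label, uniform on $\{1,\dots,N\}$. The failed disk is replaced at once by an empty one.

The stripes are the points of an interval of length $N/n$, and each carries $k$ symbols of information. One symbol from each stripe in a set of measure $v$ makes up $v$ *units* of data. Data is lost when a set of stripes of positive measure cannot be recovered.

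A *layout* assigns to each stripe a set of $n$ disks, called its *block*. We ignore blocks that carry measure zero. For a set $A$ of disks, $w_A$ is the measure of the stripes whose block contains $A$. Layouts are balanced, meaning that $w_{\{i\}}=1$ for every disk $i$.

Fix a constant $c\ge4n$, and call $\sigma=c\tau$ the *settling time*.

> A *scheme* is any method of storing and moving data that obeys three rules.
>
> **(A1)** Each disk sends at rate at most $1/\tau$ and receives at rate at most $1/\tau$.
>
> **(A2)** Whatever a disk stores or sends belongs to one stripe, and is computed from what the disk holds for that stripe. The schedule may depend on the failure history and on independent randomness, but not on the data.
>
> **(A3)** At time $0$, and whenever no failure has occurred for time $\sigma$, the system is *at rest*. This means that, for some layout, every stripe is stored only on its block, with at most one symbol per disk.

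The layout may change from one rest period to the next. Between rest periods, a scheme may use exact or functional repair, make temporary copies and migrate data. After a loss we continue the scheme on dummy data, which does not affect $\mathcal D_t$. The problem is to minimize $P(\mathcal D_t)$, or to maximize the MTTDL, over all schemes.

A *run* is a maximal sequence of failures separated by gaps of at most $\sigma$. Every run starts at rest. Counting failures from the start of a run, *stage $h$* is the interval between failures $h$ and $h+1$. We write $\mathbf i=(i_1,\dots,i_r)$ for a tuple of distinct disks and $S$ for its underlying set. In every layout,
$$\sum_{\mathbf i}w_S=Z:=N\,\frac{(n-1)!}{(k-1)!}.\tag{2}$$

Our lower bounds on the loss probability start from a cut-set argument, in the manner of [11].

**Lemma 1.** Suppose that a run starts in layout $w$, and that the $r$ failures counted from its start have labels $\mathbf i$. Let $R_h$ be the amount sent during stage $h$ by the disks $i_{h+1},\dots,i_r$ for stripes whose block contains $S$. If $R_1+\dots+R_{r-1}<w_S$, then data is lost.

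*Proof.* For a positive measure of these stripes, the disks of $S$ send less than one symbol in total before they fail. Everything that remains of such a stripe is a function of these transmissions and of the $k-1$ symbols stored outside $S$. This is less than $k$ symbols. ∎

Our constructions use an MDS code and a fixed home layout, and they process batches of stripes *evenly*. That is, the stripes of a batch are sorted into finitely many types according to the transfers they need, and each type is served at a rate proportional to its measure. A batch in which no disk sends or receives more than $v$ units can then be finished in time $v\tau$.

The constructions return to rest by a *sweep*. For each stripe, one home disk collects $k$ symbols, re-encodes them and distributes the symbols over the home block. All other copies are then deleted. A disk sends and receives at most $n$ symbols for each stripe in which it takes part. These stripes will always have measure at most $2$, so a sweep takes time at most $2n\tau$ at full bandwidth.

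**Example.** The following heuristic for three-way replication shows what to expect. Let each disk lie in $D$ well spread blocks, with $1\le D\le N^2$. Three failures hit a common block with probability of order $D/N^2$. After the first failure, about $\min(D,N)$ disks share the repair. After the second, each endangered block can be copied in time $\tau/D$. This suggests (1).

If $F(y)$ behaves like $y^\kappa$, then (1) varies as $D^{1-2\kappa}$ for $D\le N$ and as $D^{1-\kappa}$ for $D\ge N$. For $1/2<\kappa<1$, the minimum is at $D\approx N$, where each pair of disks shares about one block.

## III. Analysis for General Failure Distributions

Call $F$ *doubling* with constant $K$ if $F(2y)\le KF(y)$ for all $y>0$. This covers every Weibull law and every $F$ that is concave on $[0,\infty)$. An atom at zero, which produces simultaneous failures, is allowed.

**Theorem 1.** Let $F$ be doubling with constant $K$, let $E(Y)<\infty$, and let $F(\sigma)\le1/2$. There are positive constants $c_1,c_2$, depending only on $n$ and $K$, with the following properties.

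(i) Every scheme has $\mathrm{MTTDL}\le c_2E(Y)/\Phi^*$, where $\Phi^*=\inf_{D\ge1}\Phi(D)$. If all nonzero $w_S$ with $|S|=r$ equal $1/D$ in every rest layout, then $\Phi^*$ may be replaced by $\Phi(D)$.

(ii) For every integer $D\ge1$ and every $(n,k)$ MDS code, there is a scheme with $\mathrm{MTTDL}\ge c_1E(Y)/\Phi(D)$ and with $P(\mathcal D_t)\le c_2H(t)\Phi(D)$ for all $t$.

Since $\Phi(\lceil D\rceil)\le2\Phi(D)$, the two parts match up to a constant factor. In the proofs, $c_3,c_4,\dots$ are positive and depend only on $n$ and $K$. We use the consequences of doubling that $F(y)>0$ for $y>0$ and that
$$F(\lambda y)\le K\lambda^{\log_2K}F(y),\qquad\lambda\ge1.\tag{3}$$

### A. A bound for all schemes

*Proof of (i).* Consider a failure that starts a run. Condition on the history before its label is drawn, and on the random choices of the scheme. Put $\eta=1/(2r^2)$. For each $\mathbf i$ with $w_S>0$, define
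$$\theta_h=\eta\tau\max(w_S,N^{-h}),\qquad1\le h\le r-1.$$
Let $P_{\mathbf i}$ denote probability given that the labels are $\mathbf i$ and that each stage $h$ lasts at most $\theta_h$. Let $\pi(\mathbf i)$ be the $P_{\mathbf i}$-probability that $\sum_hR_h<w_S$.

Fix $h$. If $w_S\ge N^{-h}$, then $R_h\le r\eta w_S<w_S/r$.

If $w_S<N^{-h}$, then $\theta_j=\eta\tau N^{-j}$ for all $j\le h$. So the lengths of the first $h$ stages have the same law for all such $\mathbf i$. Fix these lengths and the labels $i_1,\dots,i_h$. The transmissions in stage $h$ are then determined, and they total at most $N\eta N^{-h}$. Each is counted in $R_h$ for at most $(n-h)!/(k-1)!\le Z/N$ choices of $i_{h+1},\dots,i_r$. There are at most $N^h$ choices of $i_1,\dots,i_h$. Hence the expectations of $R_h$, summed over all such $\mathbf i$, total at most $\eta Z$.

Markov's inequality now gives
$$\sum_{\mathbf i}w_S\,P_{\mathbf i}(R_h\ge w_S/r)\le r\eta Z.$$
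Summing over $h$ and using (2), we get $\sum_{\mathbf i}w_S\pi(\mathbf i)\ge Z/2$.

By Lemma 1 and (3), these $r$ failures cause a loss with probability at least
$$N^{-r}\sum_{\mathbf i}\pi(\mathbf i)\prod_hF(\theta_h)\ \ge\ \frac{c_3}{N}\sum_{\mathbf i}w_S\,\pi(\mathbf i)\,\Phi(1/w_S)\ \ge\ \frac{c_3}{2}\Phi^*.$$
The last step uses $w_S\le1$ and $Z\ge N$. If all nonzero $w_S$ equal $1/D$, it holds with $\Phi(D)$ in place of $\Phi^*$.

Split the failures into consecutive sequences of length $r$. Given the past, each sequence starts a run with probability at least $1/2$. So the expected number of failures until a loss is at most $4r/(c_3\Phi^*)$. Wald's identity completes the proof. ∎

### B. A matching scheme

The next lemma is proved in the appendix.

**Lemma 2.** For each integer $D\ge1$, there is a list of $ND$ ordered *groups*, each of $2n$ distinct disks, such that:

- every disk occurs $D$ times in each of the $2n$ positions;
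- for $1\le h\le r-1$, any $h+1$ disks lie together in at most $c_4\lceil D/N^h\rceil$ groups.

*Proof of (ii).* Give each group a set of stripes of measure $1/(nD)$, with the first $n$ disks of the group as their home block. This layout is balanced. A stripe never leaves its group, so each disk deals with stripes of measure at most $2$.

Half of the bandwidth is given to a sweep, which is restarted at every failure. It ends within time $4n\tau\le\sigma$, so (A3) holds.

The other half is shared equally among the nonempty *jobs*. For $h\le r-1$, job $(a_1,\dots,a_h)$ consists of the stripes that have lost symbols at exactly the failures $a_1<\dots<a_h$ since they last had $n$ symbols. It is created at time $X_{a_h}$ and can only shrink afterwards. Let $A$ be the set of its $h$ labels, which are distinct.

To repair a stripe of this job, choose $h$ disks of its group that lie outside $A$ and hold none of its symbols. There are $n$ such disks to choose from. One of the chosen disks collects $k$ symbols, and the $h$ missing symbols are written to the chosen disks.

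Every disk involved lies outside $A$ and shares the stripe's group with $A$. By Lemma 2, the job therefore takes time at most $\tau_h=2c_4\tau/\min(D,N^h)$ at full bandwidth. A run of $M$ failures has at most $M^r$ jobs, so in such a run the job ends within time $2M^r\tau_h$.

Suppose a run of $M$ failures causes a loss. Then it contains failures $a_1<\dots<a_r$ whose labels are distinct and lie in one group, and for which
$$Y_{a_h+1}\le X_{a_{h+1}}-X_{a_h}\le2M^r\tau_h,\qquad1\le h\le r-1.$$
The other $M-r$ gaps in the run are at most $\sigma$. So a run causes a loss with probability at most
$$\sum_{M\ge r}M^r\,\frac{ND(2n)^r}{N^r}\,2^{-(M-r)}\prod_{h=1}^{r-1}F(2M^r\tau_h)\ \le\ c_5\Phi(D),$$
where we used (3).

A union bound over runs gives $P(\mathcal D_t)\le c_5H(t)\Phi(D)$. In the same way, the index $J$ of the first fatal failure satisfies $P(J\le a)\le a\,c_5\Phi(D)$. Hence $E(J)\ge1/(2c_5\Phi(D))$, and Wald's identity gives the bound on the MTTDL. ∎

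**Corollary 1.** Let $F$ be Weibull with shape $\kappa$, and let $F(\sigma)\le1/2$. The MTTDL of any scheme that always rests in a clustered layout is smaller than the optimum by a factor of order at least $N^{e_1}$. For the declustered layout, the factor is of order at least $N^{e_2}$. Here
$$e_1=\sum_{\ell=1}^{r-1}(\ell\kappa-1)_+,\qquad e_2=\sum_{\ell=1}^{r-1}(1-\ell\kappa)_+,$$
and the implied constants depend only on $n$ and $\kappa$.

*Proof.* We have $F(u\tau)\asymp Gu^\kappa$ for $u\le1$. So for $1\le s\le r$,
$$\Phi(N^{s-1})\asymp(G/N)^{r-1}\prod_{h=1}^{s-1}N^{1-(r-h)\kappa}.$$
The clustered layout has $D=1$, and the declustered layout has $D\asymp N^{r-1}$. Apply part (i) to these layouts, and part (ii) with the best $s$. ∎

## IV. The Exact Optimum in the Fast Repair Limit

From now on, $N,n,k,c,F$ and $t>0$ are fixed, and $\tau\to0$. We assume that, for some $\kappa>0$,
$$F(\tau y)/F(\tau)\to y^\kappa\qquad\text{for all }y>0.$$
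Then $F(0)=0$ and $G\to0$. By monotonicity, the convergence is uniform for bounded $y$. We write $dy^\kappa$ for $\kappa y^{\kappa-1}dy$.

A *Steiner system* $S(s,n,N)$ is a family of $n$-sets of disks such that every $s$-set lies in exactly one of them. By Keevash's theorem [14], for fixed $s<n$ it exists for all sufficiently large $N$ such that $\binom{n-i}{s-i}$ divides $\binom{N-i}{s-i}$ for $0\le i<s$.

For $s<r$, a *layout of strength $s$* divides the stripes equally among the sets of an $S(s,n,N)$. Thus strength $1$ means clustered. The *layout of strength $r$* is the declustered one. Put $q_h=(n-h)/(N-h)$ and define
$$C_1=\frac{(n-1)!}{(k-1)!\,N^{n-k}}\cdot\frac{\Gamma(1+\kappa)^{n-k}}{\Gamma(1+(n-k)\kappa)\,((n-k)!)^{\kappa}},\tag{4}$$
$$C_s=C_1\prod_{h=1}^{s-1}q_h^{(r-h)\kappa-1},\qquad1\le s\le r.\tag{5}$$
Since $q_h<1$, the smallest of these constants is $C^*=C_{s^*}$, where
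$$s^*=\max\{1,\ r-\lfloor1/\kappa\rfloor\}.$$
For $\kappa\ge1$ we have $C^*=C_r$.

**Theorem 2.**

(i) Every family of schemes indexed by $\tau$ satisfies
$$\boxed{\ \liminf_{\tau\to0}\frac{P(\mathcal D_t)}{H(t)\,G^{n-k}}\ \ge\ C^*.\ }$$

(ii) If $\kappa\ge1$, the ratio tends to $C^*$ for a scheme on the declustered layout. If $\kappa\le1$ and an $S(s^*,n,N)$ exists, the ratio tends to $C^*$ for a scheme on the corresponding layout.

(iii) Let $\kappa<1$, with $1/\kappa$ not an integer. If equality holds in (i) for schemes that always rest in one fixed layout, then that layout has strength $s^*$.

The theorem follows from Propositions 1–3 below.

### A. From runs to time windows

Put $y_0=2^n$. Call a failure that starts a run *critical* if the next $r-1$ gaps are at most $y_0\tau$ and these $r$ failures cause a loss.

**Lemma 3.** Suppose that a failure starting a run is critical with conditional probability at least $(C-o(1))G^{r-1}$, uniformly over the history before its label is drawn. Then $\liminf P(\mathcal D_t)/(H(t)G^{r-1})\ge C$.

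*Proof.* Let $E_a$ be the event that $X_a<t-ry_0\tau$, that $Y_a>\sigma$, and that failure $a$ is critical. Then $E_a\subset\mathcal D_t$. By monotone convergence, $\sum_aP(X_a<t-ry_0\tau,\ Y_a>\sigma)\to H(t)$. So $\sum_aP(E_a)\ge(CH(t)-o(1))G^{r-1}$.

Put $\bar G=F(y_0\tau)=O(G)$. Treating the pairs with $a'<a+r-1$ and with $a'\ge a+r-1$ separately gives
$$\sum_{a<a'}P(E_a\cap E_{a'})\le H(t)\big[r\bar G^{\,r}+(1+H(t))\bar G^{\,2r-2}\big]=O(G^r).$$
Bonferroni's inequality completes the proof. ∎

### B. Layouts of strength $s$

We use the codes of Ye and Barg [13, Thm. V.1]. For all $n>k$, they construct an $(n,k)$ MDS array code with the following property, simultaneously for all $k\le d\le n-1$. Any symbol can be rebuilt from any $d$ others, with each helper sending $1/(d-k+1)$ of a symbol.

**Proposition 1.** On any layout of strength $s$, there is a scheme with $P(\mathcal D_t)/(H(t)G^{r-1})\to C_s$.

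*Proof.* Put $\omega_j=q_1\cdots q_{j-1}$. Then $w_A=\omega_{|A|}$ for $1\le|A|\le s$, and $w_A\in\{0,\omega_s\}$ for $s\le|A|\le r$.

Call a stripe *exposed* if it has lost a symbol at every failure of the current run and has not been repaired. While exposed stripes exist, the scheme serves only them, evenly. In stage $h$, it rebuilds one missing symbol of a stripe from the $n-h$ survivors, each of which sends $1/(r-h)$ of a symbol. The rebuilt symbols of a block are divided equally among the $N-n$ disks outside that block.

Let $A$ be the set of failed disks. The exposed stripes form a common fraction $\phi$ of every block containing $A$. The helpers send at rate exactly $1/\tau$ when $\phi$ decreases at rate $1/(\tau d_h)$, where
$$d_h=\frac{\omega_{\min(h+1,s)}}{r-h}\le1.$$

The limit on receiving also holds. If $h<s$, all disks outside $A$ send equally and receive equally. If $h\ge s$, a single block is exposed, and $n-h$ senders feed $N-n\ge n$ receivers.

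When no stripe is exposed, the scheme performs a sweep, which it restarts at each failure. The symbols rebuilt in one run total at most one unit, so the sweep takes time at most $2n\tau$. Thus (A3) holds.

A stripe that is not exposed survives the first $r$ failures of the run. So these failures cause a loss exactly when their labels form a tuple $\mathbf i$ with $w_S>0$ and the stage lengths $\tau y_h$ lie in the simplex $\sum_hy_h/d_h<1$. By (2), there are $Z/\omega_s$ such tuples. By weak convergence and Dirichlet's integral, the probability of the simplex divided by $G^{r-1}$ tends to
$$\int_{\sum y_h/d_h<1}\ \prod_h dy_h^\kappa=\frac{\Gamma(1+\kappa)^{r-1}}{\Gamma(1+(r-1)\kappa)}\prod_{h=1}^{r-1}d_h^\kappa.$$
For $j<s$, the factor $q_j$ occurs in $r-j$ of the numbers $d_h$. Multiplying by $Z/(\omega_sN^r)$ therefore gives $C_s$.

A run has more than $r$ failures with probability $F(\sigma)^r=O(G^r)$. A union bound over runs now gives the upper limit, and Lemma 3 gives the lower limit. ∎

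### C. Reduction of arbitrary schemes to a volume problem

Fix a set $A$ of $h\ge1$ failed disks, and put $\ell=r-h$ and $m=n-h$.

**Definition 1.** An *array of level $\ell$* is a family $\Delta=(\Delta_T)$ of nonnegative numbers, indexed by the $\ell$-sets $T$ disjoint from $A$, with total $\Sigma=\sum_T\Delta_T\le y_0/2$. For $j\notin A$, its *link* $\Delta^j$ is the array $T\mapsto\Delta_{T\cup\{j\}}$. The link has level $\ell-1$ and failed set $A\cup\{j\}$.

The entry $\Delta_T$ records how much the disks of $T$ must still send if the system is to survive their failure. A layout defines arrays $\Delta[A]$ by $\Delta[A]_T=w_{A\cup T}$. Their totals are $\binom m\ell w_A\le y_0/2$.

**Definition 2.** A *drain* is a family of nondecreasing, 1-Lipschitz functions $g_{j,T}$ on $[0,y_0]$, one for each $T$ and each $j\in T$, with $g_{j,T}(0)=0$. For each $j$, the sum $\sum_{T\ni j}g_{j,T}$ is required to be $\binom{m-1}{\ell-1}$-Lipschitz. The drain moves $\Delta$ along the path
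$$\Delta_T(y)=\Big(\Delta_T-\sum_{j\in T}g_{j,T}(y)\Big)_+.$$

**Definition 3.** An array of level $0$ is a single number, and we set $V_0(\Delta)=\mathbf 1\{\Delta>0\}$. For $\ell\ge1$, the *least error volume* is
$$V_\ell(\Delta)=\inf_{\text{drains}}\int_0^{y_0}\sum_{j\notin A}V_{\ell-1}(\Delta^j(y))\,dy^\kappa.\tag{6}$$
For a layout $w$, put $C(w)=N^{-r}\sum_iV_{r-1}(\Delta[\{i\}])$.

By induction, $V_\ell$ is bounded and is nondecreasing in each entry. It is also lower semicontinuous, and the infimum in (6) is attained. Indeed, the drains form a compact set in the uniform norm, and Fatou's lemma makes the integral jointly lower semicontinuous in the array and the drain.

**Proposition 2.** If $C(w)\ge C$ for every layout in which the schemes rest, then $\liminf P(\mathcal D_t)/(H(t)G^{r-1})\ge C$.

*Proof.* Consider a run that starts in layout $w$, and fix the random choices of the scheme. Suppose the first $h$ labels are distinct and form the set $A$. Let $\Delta_T$ be the positive part of $w_S-R_1-\dots-R_{h-1}$, where $S=A\cup T$ and the $R_j$ are as in Lemma 1.

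Consider the event that the next $\ell$ gaps are at most $y_0\tau$, that all $r$ labels are distinct, and that the hypothesis of Lemma 1 holds. We claim that its conditional probability is at least
$$(G/N)^\ell\,(V_\ell(\Delta)-o(1)),$$
uniformly over schemes and histories. For $\ell=0$ this holds by definition.

Let $\ell\ge1$. Define $g_{j,T}(y)$ as the amount that disk $j$ would send in the next $y\tau$ time units, if no failure occurred, for stripes whose block contains $A\cup T$. A stripe is counted for at most $\binom{m-1}{\ell-1}$ sets $T\ni j$. So by (A1), these functions form a drain. If disk $j\notin A$ fails next, after time $y\tau$, the new array is $\Delta^j(y)$.

The integrand $\varphi(y)$ in (6) is bounded and nonincreasing, so its superlevel sets are intervals starting at $0$. Hence
$$\Big|\frac1G\int_0^{y_0}\varphi(y)\,dF(\tau y)-\int_0^{y_0}\varphi(y)\,dy^\kappa\Big|\le\varphi(0)\sup_{y\le y_0}\Big|\frac{F(\tau y)}{G}-y^\kappa\Big|=o(1).$$
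Averaging the induction hypothesis over the next gap and the next label proves the claim.

Finally, take $h=1$ and average over the first label. By Lemma 1, the first failure is critical with probability at least $(C(w)-o(1))G^{r-1}$. Now apply Lemma 3. ∎

## V. Volume Calculations for the Error Regions

It remains to prove that $C(w)\ge C^*$ and to find the cases of equality. For an array of level $\ell$, write $q=q_{r-\ell}=m/(N-h)$, and define
$$W=\Sigma\Big/\binom m\ell,\qquad Q=\frac1q\binom m\ell=\frac{N-h}{\ell}\binom{m-1}{\ell-1}.$$
Along any drain, each $\Delta_T(y)$ is nonincreasing and $\ell$-Lipschitz. The total satisfies
$$\Sigma(y)\ge\Sigma-\ell Qy,\qquad\text{equivalently}\qquad W(y)\ge W-\ell y/q.\tag{7}$$

We use the convention $0^0=0$. For $v\ge0$ and $\lambda>0$, the beta integral gives
$$\int_0^\infty(v-\lambda y)_+^{(\ell-1)\kappa}\,dy^\kappa=b_\ell\,\lambda^{-\kappa}v^{\ell\kappa},\qquad b_\ell=\frac{\Gamma(1+\kappa)\,\Gamma(1+(\ell-1)\kappa)}{\Gamma(1+\ell\kappa)}.\tag{8}$$
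In each use of (8) below, $v/\lambda\le y_0$. Set $a_0=1$ and $a_\ell=\ell^{1-\kappa}b_\ell\,a_{\ell-1}$. The product telescopes, and (4) becomes
$$C_1=N^{1-r}\binom{n-1}{r-1}a_{r-1}.\tag{9}$$

The first bound treats each fatal set separately.

**Lemma 4.** $V_\ell(\Delta)\ge a_\ell\sum_T\Delta_T^{\ell\kappa}$.

*Proof.* This holds for $\ell=0$. Each $T$ occurs in $\ell$ links. By induction, the integrand in (6) is therefore at least $\ell a_{\ell-1}\sum_T(\Delta_T-\ell y)_+^{(\ell-1)\kappa}$. Apply (8). ∎

When $\ell\kappa<1$, this bound is concave and favors a few heavy sets. When $\ell\kappa>1$, it is convex and favors many light sets, but light sets compete for bandwidth. The next lemma captures this competition at the level where the behavior changes. It bounds a concave functional from below by a linear one.

**Lemma 5.** Let $0<\gamma\le1$ and $p=\gamma+\kappa>1$, and put $b=\Gamma(1+\kappa)\Gamma(1+\gamma)/\Gamma(1+p)$. Let $f\ge0$ be nonincreasing and 1-Lipschitz on $[0,\infty)$, with bounded support. Then
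$$\int_0^\infty f(y)^\gamma\,dy^\kappa\ \ge\ bp\int_0^\infty f(y)\,dy^{p-1}.$$
If $\gamma<1$, equality requires $f(y)=(f(0)-y)_+$.

*Proof.* Both sides are weighted areas of the region $\Omega=\{(y,z):y>0,\ 0<z<f(y)\}$. The weights are $\kappa\gamma\,y^{\kappa-1}z^{\gamma-1}$ on the left and $bp(p-1)y^{p-2}$ on the right.

Slice $\Omega$ along the lines $y+z=v$, writing $y=vu$ and $z=v(1-u)$. Since $y+f(y)$ is nondecreasing, each slice is an interval $u_v<u<1$. The two sides become
$$bp\int_0^\infty v^{p-1}P(U>u_v)\,dv\qquad\text{and}\qquad bp\int_0^\infty v^{p-1}P(U'>u_v)\,dv,$$
where $U$ has the $\mathrm{Beta}(\kappa,\gamma)$ law and $U'$ has the $\mathrm{Beta}(p-1,1)$ law.

The ratio of the two densities is proportional to $(u/(1-u))^{1-\gamma}$, which is nondecreasing. So $P(U>u)\ge P(U'>u)$ for all $u$, and the inequality follows.

If $\gamma<1$, this comparison is strict for $0<u<1$. Let $y_*$ be the first zero of $f$, so that $y_*\ge f(0)$. We have $0<u_v<1$ whenever $f(0)<v<y_*$. Equality therefore forces $y_*=f(0)$, and the Lipschitz condition then gives $f(y)=(f(0)-y)_+$. ∎

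Let $L=\lfloor1/\kappa\rfloor+1$, the least integer with $L\kappa>1$. If $L\le r-1$, then $s^*=r-L+1$. Otherwise $s^*=1$.

**Lemma 6.** For $L\le\ell\le r-1$,
$$V_\ell(\Delta)\ \ge\ a_\ell\binom m\ell\,\Pi_\ell\,W^{\ell\kappa},\qquad\text{where}\quad\Pi_\ell=\prod_{i=L}^{\ell}q_{r-i}^{\,i\kappa-1}.\tag{10}$$

*Proof.* First let $\ell=L$, and put $p=L\kappa$ and $\gamma=(L-1)\kappa$. The right side of (10) is then $a_LQ^{1-p}\Sigma^p$.

If $L=1$, the array has $Q$ entries, and the bound follows from Lemma 4 and Jensen's inequality.

If $L\ge2$, then $0<\gamma\le1$. Given a drain, let $f_T(y)=\min\{\Delta_T(y)/L,\ y_0-y\}$ on $[0,y_0]$, and let $f_T=0$ afterwards. The minimum equals its first argument for $y\le y_0/2$, and $\Sigma/(LQ)\le y_0/2$. So (7) gives
$$\sum_Tf_T(y)\ge(\Sigma/L-Qy)_+.\tag{11}$$
By Lemma 4, Lemma 5 and (11), the integral in (6) is at least
$$\begin{aligned}a_{L-1}L^{1+\gamma}\sum_T\int_0^\infty f_T^\gamma\,dy^\kappa&\ \ge\ a_{L-1}L^{1+\gamma}\,b_L\,p\int_0^\infty(\Sigma/L-Qy)_+\,dy^{p-1}\\&\ =\ a_{L-1}L^{1+\gamma}\,b_L\,Q\Big(\frac{\Sigma}{LQ}\Big)^p\ =\ a_LQ^{1-p}\Sigma^p.\end{aligned}$$

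Now let $\ell>L$, and put $\gamma=(\ell-1)\kappa>1$. Let $W_j(y)$ be the value of $W$ for the link $\Delta^j(y)$. These $N-h$ numbers sum to $mW(y)$. By Jensen's inequality and (7),
$$\sum_jW_j(y)^\gamma\ \ge\ mq^{\gamma-1}W(y)^\gamma\ \ge\ mq^{\gamma-1}(W-\ell y/q)_+^\gamma.\tag{12}$$
The induction hypothesis and (8) give
$$V_\ell(\Delta)\ge a_{\ell-1}\binom{m-1}{\ell-1}\Pi_{\ell-1}\cdot mq^{\gamma-1}\cdot b_\ell\,(q/\ell)^\kappa\,W^{\ell\kappa}.$$
Since $m\binom{m-1}{\ell-1}=\ell\binom m\ell$, this is (10). ∎

**Proposition 3.** Every layout satisfies $C(w)\ge C^*$. If $\kappa<1$ and $1/\kappa$ is not an integer, equality implies that $w$ has strength $s^*$.

*Proof.* Each array $\Delta[\{i\}]$ has $W=1$, and its entries are at most $1$.

*Case $L\ge r$.* Here $(r-1)\kappa\le1$. Lemma 4 gives
$$V_{r-1}(\Delta[\{i\}])\ge a_{r-1}\sum_{S\ni i}w_S^{(r-1)\kappa}\ge a_{r-1}\sum_{S\ni i}w_S=a_{r-1}\binom{n-1}{r-1},$$
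where the sums run over $r$-sets. By (9), $C(w)\ge C_1=C^*$.

If $1/\kappa$ is not an integer, then $(r-1)\kappa<1$, and equality forces every $w_S$ to be $0$ or $1$. Two disks that share a block then share all their stripes. So the layout is clustered.

*Case $L\le r-1$.* Lemma 6 and (9) give $C(w)\ge C_1\Pi_{r-1}=C^*$.

Suppose that equality holds, that $\kappa<1$, and that $1/\kappa$ is not an integer. Then $L\ge2$ and $(L-1)\kappa<1$. Call an array *tight* if $W>0$ and (10) is an equality. All the arrays $\Delta[\{i\}]$ are tight.

We first show that the links of a tight array of level $\ell>L$ are tight. Take a drain that attains the minimum in (6). For almost every $y$, all the links $\Delta^j(y)$ satisfy (10) with equality. By strict convexity in (12), they also satisfy $W_j(y)=qW(y)$. Let $y\to0$ through such values. Since $V_{\ell-1}$ is lower semicontinuous, every $\Delta^j$ is tight.

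It follows that $\Delta[A]$ is tight for every set $A$ of size $r-L=s^*-1$. Fix such a set and a minimizing drain. By the equality case of Lemma 5, each $f_T$ equals $(f_T(0)-y)_+$. Equality also holds in (11). Hence exactly $Q$ entries of $\Delta[A]$ are nonzero, and these entries are equal.

Each nonzero entry initially falls at rate $L$. So $g_{j,T}(y)=y$ for small $y$ whenever $j\in T$ and $\Delta_T>0$. By Definition 2, each $j\notin A$ lies in at most $\binom{m-1}{L-1}$ sets $T$ with $\Delta_T>0$. Since $LQ=(N-h)\binom{m-1}{L-1}$, it lies in exactly that many.

In particular, some block contains $A\cup\{j\}$. This block alone supplies $\binom{m-1}{L-1}$ such sets $T$. Because $L\ge2$, a second block would supply another. So every $s^*$-set lies in exactly one block, and the blocks form a Steiner system.

Finally, the nonzero entries of $\Delta[A]$ are equal, so blocks that share an $(s^*-1)$-set carry equal measure. Any two $s^*$-sets are connected by exchanges of single elements. Hence all blocks carry equal measure. ∎

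*Proof of Theorem 2.* Parts (i) and (iii) follow from Propositions 2 and 3. Part (ii) follows from Proposition 1. ∎

## VI. Numerical Results

Table I evaluates (5) at $\kappa=3/4$. The Steiner systems listed are known to exist [15]. The entries are limiting values, not simulations.

| $(n,k)$ | $N$ | Optimal layout | Clustered, $C_1/C^*$ | Declustered, $C_r/C^*$ |
|---|---|---|---|---|
| $(3,1)$ | 999 | $S(2,3,999)$ | 22.3 | 5.6 |
| $(4,2)$ | 1000 | $S(2,4,1000)$ | 18.2 | 4.7 |
| $(4,1)$ | 1000 | $S(3,4,1000)$ | $3.2\times10^4$ | 5.6 |

*Table I. Data loss probability relative to the optimum, when each layout is run with the scheme of Proposition 1.*

By Lemma 4 and Proposition 2, no other scheme improves the clustered column. Another scheme might improve the declustered column, but by Corollary 1 it would still grow at least as a constant times $N^{1/4}$.

The optimal strength changes in steps as failures become more bursty. It is $n-k$ for $1/2<\kappa<1$. It drops by one each time $\kappa$ falls through $1/2,1/3,\dots$, until it reaches the clustered layout. At $\kappa=1$ and $s=r$, the product in (5) is the one that appears in the approximations for declustered placement in [7], [8].

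## VII. Summary, Conclusions and Future Work

We have optimized layout and stripe-wise repair together under the renewal failure model of [1]. In the fast repair limit, declustering is optimal for Poisson failures, and clustering is optimal for sufficiently bursty ones. Between these extremes, the optimum is a Steiner system, when one exists, and its strength is set by the behavior of $F$ near zero. For doubling distributions with $F(\sigma)\le1/2$, the best MTTDL is determined up to a constant factor by the one-dimensional minimization of (1).

Several questions remain open. We do not know the exact constant when the required Steiner system does not exist. Theorem 1 does not cover systems so large that they are rarely at rest. The model also leaves out detection delays, shared network bottlenecks, failures concentrated in one rack, and coding across stripes. Each of these could change the optimal layout.

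## Appendix: Proof of Lemma 2

Identify the disks with $\mathbb Z_N$. We choose $D$ base tuples, each of $2n$ distinct disks, one at a time. The groups are all $N$ translates of each base tuple, counted with multiplicity. The first property of the lemma is then immediate.

Put $\Lambda=(2n+1)^{2n}$. For $2\le j\le r$, call a $j$-set *saturated* if it lies in at least $\Lambda\lceil D/N^{j-1}\rceil$ of the groups chosen so far. There are at most $ND$ groups, so at most $\binom{2n}{j}N^j/\Lambda$ sets of size $j$ are saturated.

A uniformly random base tuple contains a given $j$-set with probability at most $(2n/N)^j$. The expected number of saturated sets that it contains is therefore at most
$$\frac1\Lambda\sum_{j=2}^{r}\binom{2n}{j}(2n)^j<1.$$
So some base tuple contains no saturated set. Saturation is invariant under translation, so the same holds for all its translates.

Adding these translates raises the count only for unsaturated sets, and by at most $2n$. After $D$ steps, every $j$-set therefore lies in at most $(\Lambda+2n)\lceil D/N^{j-1}\rceil$ groups. ∎
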